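# Intermittent Connectivity with Rotating Regions: Optimal Meeting Periods for Heterogeneous Robots on a Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n\ge3$ robots with maximum speeds $v_i$ moves on a cycle, and each robot must meet both of its neighbors regularly. We determine the shortest period with which this can be done. Let $\Lambda$ be the length of the cycle minus the total length of the communication zones, $V=\sum v_i$ and $H=\sum 1/v_i$. Over all motions, the optimum is $2\Lambda/V$ for even $n$ and $2\Lambda/(V-1/H)$ for odd $n$. In the odd case, every optimal motion circulates forever, at mean speed exactly $1/H$. For robots that reverse their orientations only in pairs, at meetings, we find the optimal mean period for every value $0\le d<n$ of the conserved orientation imbalance. When $d\le v_{\min}H$, it equals $2\Lambda/(V-d^2/H)$, and we give a distributed asynchronous method that converges to it.

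## I. Introduction

Robots that are too few to form a connected network can still carry data between task locations by meeting from time to time [2]. Aragues, Dimarogonas, Guallar and Sagues [1] organize such meetings for heterogeneous robots on a cycle. Each robot shuttles across its own region and waits at the boundaries for its neighbors. The regions converge to a partition in which all robots have the same traversing time $t_\star$.

If as many robots start forward as backward, neighbors eventually meet every $2t_\star$. If the two numbers differ by $d$, the mean time between meetings is $2t_\star/(1-d/n)$. The remedy suggested in [1] is to balance the orientations, which an odd team cannot do exactly. Here we ask how much of this loss is unavoidable, and how much comes from keeping the regions in place.

Related schedules are well understood when the duration of each action is fixed. A conserved imbalance governs scheduling by edge reversal on a ring [7], and the general theory is that of timed event graphs [8]. Beads-on-a-ring methods [3] synchronize robots on equal regions, without speed limits.

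Patrolling with distinct speeds [4]–[6] minimizes the time between visits to a point and does not require meetings. Its construction closest to ours is the *train* of Dumitrescu, Ghosh and Tóth [5], in which one fast agent sweeps the moving arc left free by a convoy. For equal speeds, our optimal motion reduces to the classical picture in which bouncing particles are viewed as passing through each other. We are not aware of an earlier determination of the optimal meeting period for odd teams.

We let the whole partition rotate. Forward trips then last longer than backward trips, so a surplus of forward robots can be accommodated without waiting. The main difficulty is the matching lower bound, since an arbitrary motion need not be periodic or alternate between neighbors.

This paper provides:

- (i) the optimal meeting period over all motions, and a proof that optimal odd teams must rotate;
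- (ii) the optimal mean period for each conserved imbalance, with and without rotation;
- (iii) a distributed method attaining the optimum with rotation when $d\le v_{\min}H$, which always includes $d\le1$;
- (iv) a proof that, if also $0<d\,v_{\max}<V$, this method asymptotically leaves every location disconnected for less than $2t_\star$.

## II. Notation and Problem Description

There are $n\ge3$ robots on a cycle of length $L$, with maximum speeds $v_i>0$ and communication radii $r_i\ge0$. Set
$$\Lambda=L-2\sum_{i=1}^n r_i>0,\qquad V=\sum_{i=1}^n v_i,\qquad H=\sum_{i=1}^n\frac1{v_i},\qquad t_\star=\frac{\Lambda}{V}.$$
Note that $1/H<v_{\min}$.

We unroll the cycle onto the real line. A *motion* consists of $v_i$-Lipschitz positions $p_i:[0,\infty)\to\mathbb R$, extended by $p_{i+n}=p_i+L$. Robot parameters are indexed modulo $n$. The reduced positions are
$$q_i=p_i-r_i-2\sum_{j=1}^{i-1}r_j\quad(1\le i\le n),\qquad q_{i+n}=q_i+\Lambda .$$
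Thus $q_{i+1}-q_i$ is the gap between the communication zones of robots $i$ and $i+1$. This pair is called *link* $i$, and it *meets* when its gap is closed, that is, when $q_{i+1}\le q_i$. A motion is *ordered* if $q_i\le q_{i+1}$ for all $i$ at all times.

**Definition II.1 (Performance measures).**

- The *meeting period* $T$ is the infimum of those $T'$ such that, from some time on, every link meets in every interval of length $T'$.
- The *idle time* $G$ is the infimum of those $G'$ such that, from some time on, every point of the cycle lies in a communication zone at some instant of every interval of length $G'$.
- A motion has *drift* $w$ if $q_i(t)/t\to w$ for all $i$.

If $T<\infty$, the gaps are bounded above. Since they add up to $\Lambda$, they are also bounded below.

**Definition II.2 (Bouncing motions).** In a *bouncing motion*, the gaps are bounded and each robot has an orientation $o_i(t)\in\{-1,+1\}$. Orientations change only through *reversals*: at a meeting of link $i$, the pair $(o_i,o_{i+1})=(+1,-1)$ may become $(-1,+1)$. A bounded time interval contains finitely many reversals, and simultaneous ones are performed in some order.

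The *imbalance* $d=\sum_{i=1}^n o_i$ is constant and has the parity of $n$. If $K(t)$ counts the reversals of link $n$ up to time $t$, the *mean period* is $\overline T=\liminf_{t\to\infty}t/K(t)$.

When $|d|=n$ there are no reversals, so by symmetry we consider $0\le d<n$. We write $n_{bal}=(n-d)/2$. The method of [1] produces a bouncing motion with zero drift, whose mean period in the steady regime is $nt_\star/n_{bal}$.

**Problem II.1.** Minimize $T$ over all motions, and $\overline T$ over the bouncing motions with a given imbalance. Reach these optima by exchanging data only at meetings.

### A. Rotating Regions

Fix $d$ and let $w_d=\min\{d/H,\,v_{\min}\}$. For $0\le w\le w_d$, call $\beta\in\mathbb R^n$ *admissible* if
$$0\le\beta_i\le\frac12\Big(1-\frac{w}{v_i}\Big),\qquad \sum_{i=1}^n\beta_i=n_{bal}.\tag{1}$$
Here $\beta_i$ will be the fraction of time that robot $i$ moves backward. Admissible vectors exist, since the upper bounds add up to $(n-wH)/2\ge n_{bal}$. Define $Y_0=\tau_0=0$ and
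$$P=\frac{\Lambda}{\sum_{i=1}^n(v_i+w)\beta_i},\qquad Y_i-Y_{i-1}=(v_i+w)\beta_iP,\qquad \tau_{i-1}-\tau_i=\beta_iP.\tag{2}$$

In the *rotating partition* $(w,\beta)$, boundary $i$ has reduced position $Y_i+wt$. Robot $i$ is on boundary $i$ at the times $\tau_i+P\mathbb Z$ and on boundary $i-1$ at the times $\tau_{i-1}+P\mathbb Z$. It moves uniformly in between.

**Lemma II.1.** A rotating partition is an ordered bouncing motion with imbalance $d$ and drift $w$. Each link reverses every $P$ time units.

*Proof:* See Appendix A. ∎

We define
$$T_d=\Lambda\Big/\max_\beta\sum_{i=1}^n(v_i+w_d)\beta_i,\tag{3}$$
where $\beta$ is admissible for $w_d$. A maximizer is obtained by raising the $\beta_i$ to their upper bounds, fastest robots first, until their sum is $n_{bal}$. If $d\le v_{\min}H$, all the upper bounds are reached, and
$$T_d=\frac{2\Lambda}{\sum_{i=1}^n(v_i-w_d^2/v_i)}=\frac{2\Lambda}{V-d^2/H}.\tag{4}$$
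In that case every robot moves at full speed at all times.

## III. Intermittent Connectivity with Drifting Boundaries

The two robots of link $i$ store the reduced position $x_i$ of their next reversal, with $x_{i+n}=x_i+\Lambda$. Each robot also stores an estimate $\omega_i$ of the drift.

**Assumption III.1.** Initially, $x_{i-1}\le q_i(0)\le x_i$ for all $i$, and the orientations are not all equal.

Thus robots begin with agreed boundaries, as in the main phase of [1]. No boundary is held fixed.

**Algorithm III.1 (Drifting boundaries).** Robot $i$ initializes $\omega_i=o_i(0)v_i$. It travels at full speed to $x_i$ if $o_i=+1$, or to $x_{i-1}$ if $o_i=-1$, and waits there. When robots $i$ and $i+1$ are both at $x_i$ with orientations $(+1,-1)$, they do the following.

1. They replace both estimates by
$$\omega=\frac{v_{i+1}\omega_i+v_i\omega_{i+1}}{v_i+v_{i+1}}.\tag{5}$$
2. They take the number $\hat\omega$ closest to $\omega$ with $|\hat\omega|\le\min\{v_i,v_{i+1}\}$, and set
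$$x_i\leftarrow\frac{(v_{i+1}-\hat\omega)\,x_{i-1}+(v_i+\hat\omega)\,x_{i+1}}{v_i+v_{i+1}}.\tag{6}$$
3. They reverse their orientations.

**Remark III.1.** With $\hat\omega=0$, rule (6) is the boundary update of [1] in reduced coordinates. The new method needs one additional number per robot. It uses no clock and no knowledge of $n$, $L$, $d$ or $H$. As in [1], neighbors may pass each other temporarily between reversals.

## IV. Main Results

The following theorems are proved in Appendix D, using the tools of Sections V and VI.

**Theorem IV.1 (Optimal meeting period).** Let
$$T_{\rm opt}=\begin{cases}2\Lambda/V,& n\text{ even},\\ 2\Lambda/(V-1/H),& n\text{ odd}.\end{cases}$$

- (i) Every motion has $T\ge T_{\rm opt}$, and a rotating partition attains equality.
- (ii) Every motion with $T=T_{\rm opt}$ has a drift. It is $0$ for even $n$ and $\pm1/H$ for odd $n$.
- (iii) For odd $n$, every motion with zero drift has $T\ge2\Lambda/(V-\tfrac12v_{\min})$. No constant larger than $\tfrac12$ is valid here for all odd teams.

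**Theorem IV.2 (Optimal period for a given imbalance).** Let $0\le d<n$ have the parity of $n$.

- (i) The least mean period of a bouncing motion with imbalance $d$ is $T_d$. It is attained by a rotating partition with drift $w_d$.
- (ii) Among such motions with zero drift, the least mean period is $2\Lambda/(V-V_d)$, where $V_d$ is the sum of the $d$ smallest speeds.

Without rotation, a bouncing team therefore loses the speed of its $d$ slowest robots. With rotation and $d\le v_{\min}H$, the inequality $VH\ge n^2$ gives
$$T_d\le \frac{2t_\star}{1-d^2/n^2},$$
compared with $2t_\star/(1-d/n)$ in [1]. The condition $d\le v_{\min}H$ holds whenever $d\le1$ or $d/n\le v_{\min}/v_{\max}$.

**Theorem IV.3 (Convergence).** Suppose that Assumption III.1 holds and $0\le d\le v_{\min}H$. The times and positions of the reversals of Algorithm III.1 approach those of the rotating partition with drift $d/H$, translated in time and space. The errors decay exponentially in the number of reversals.

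In particular, the time between consecutive reversals of each link tends to $T_d$, and the waiting times tend to zero. If $d\le1$, the meeting period is $T_{\rm opt}$.

**Theorem IV.4 (Idle time).**

- (i) Under the hypotheses of Theorem IV.3, Algorithm III.1 has
$$G\le T_d\Big(1-\frac{d}{Hv_{\max}}\Big).$$
This is less than $2t_\star$ whenever $0<d\,v_{\max}<V$, and in particular whenever $d=1$.
- (ii) Every ordered motion with drift $w$ has $G\ge2\Lambda/(V+n|w|)$.

An ordered motion with zero drift thus has $G\ge2t_\star$. For equal speeds and $w=d/H$, the bounds in (i) and (ii) coincide.

## V. Orientations of Arbitrary Motions

We show that every sufficiently good motion has a conserved imbalance. Since two robots may stay together or meet repeatedly, a third orientation value is needed.

**Definition V.1 (Orientation pattern).** An *orientation pattern* assigns values $o_i(t)\in\{-1,0,+1\}$ to the robots from some time on. They change through two kinds of events, finitely many in any bounded interval.

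- Link $i$ *engages* at one of its meeting times, and $(o_i,o_{i+1})$ changes from $(+1,-1)$ to $(0,0)$.
- An engaged link $i$ *releases* at the same or a later meeting time, and $(o_i,o_{i+1})$ changes from $(0,0)$ to $(-1,+1)$.

Engaged links share no robot, and a robot has value $0$ exactly when it belongs to one.

The sum $d=\sum_{i=1}^n o_i$, which may now have either sign, is constant. It has the parity of $n$, because zeros come in pairs. A bouncing motion has a pattern in which each link releases as soon as it engages.

Let $K(t)$ count the releases of link $n$. Each robot uses its two links alternately, so every link has $K(t)+O(1)$ events of each kind.

Suppose the gaps are bounded. Any sequence $t\to\infty$ has a subsequence along which $K(t)/t$ tends to some $\kappa\in[0,\infty]$ and the time averages of all the functions $\mathbf 1_{\{o_i=c\}}$ and $\dot q_i\mathbf 1_{\{o_i=c\}}$ converge. Write $\langle\cdot\rangle$ for limits of time averages along it, and set
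$$\psi_i=\langle o_i\rangle,\qquad \eta_i=\langle\mathbf 1_{\{o_i=0\}}\rangle,\qquad w=\langle\dot q_i\rangle .$$
Then $\sum\psi_i=d$. The value $w$ does not depend on $i$, so $|w|\le v_{\min}$.

**Lemma V.1 (Length balance).** Let $A_i=\langle o_i\dot q_i\rangle-\psi_iw$. Then
$$2\Lambda\kappa\le\sum_{i=1}^nA_i,\qquad A_i\le v_i\big[1-\psi_i^2-\eta_i(1-|\psi_i|)\big].\tag{7}$$
Moreover, $A_i=\langle(o_i-c)(\dot q_i-w)\rangle$ for every constant $c$.

*Proof:* See Appendix A. ∎

**Proposition V.1 (Existence of orientations).** Every motion with $T<2\Lambda/(V-v_{\min})$ has an orientation pattern for which, along every subsequence as above,
$$1-\eta_i/2\le T\kappa\qquad\text{for all }i.\tag{8}$$

*Proof:* See Appendix B. ∎

## VI. Convergence to Rotating Regions

Label the reversals of link $j$ in Algorithm III.1 by $(j,k)$, $k=0,1,\dots$, and call $k$ the *round*. Let $a_j=1$ if $o_j(0)=+1$, and $a_j=0$ otherwise. For $E=(j,k)$ with $k\ge1$, the preceding reversals of robots $j$ and $j+1$ are, respectively,
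$$E^-=(j-1,\;k-a_j),\qquad E^+=(j+1,\;k-1+a_{j+1}).$$
Note that $(E^-)^+=(j,k-1)$. Write $t(E)$ and $x(E)$ for the time and position of $E$, and $\omega(E)$ for the estimate computed there.

**Lemma VI.1 (Event recursions).** Under Assumption III.1, every reversal $(j,k)$ occurs. For $E=(j,k)$ with $k\ge1$, we have $x(E^-)\le x(E)\le x(E^+)\le x(E^-)+\Lambda$ and
$$\omega(E)=\frac{v_{j+1}\,\omega(E^-)+v_j\,\omega(E^+)}{v_j+v_{j+1}},\tag{9}$$
$$x(E)=\frac{(v_{j+1}-\hat\omega)\,x(E^-)+(v_j+\hat\omega)\,x(E^+)}{v_j+v_{j+1}},\tag{10}$$
$$t(E)=\max\Big\{t(E^-)+\frac{x(E)-x(E^-)}{v_j},\ \ t(E^+)+\frac{x(E^+)-x(E)}{v_{j+1}}\Big\},\tag{11}$$
where $\hat\omega$ is the value computed at $(j,k-1)$.

*Proof:* See Appendix C. ∎

Weighted consensus and max consensus are also the tools of [1]. We need a version with perturbations, whose proof is a standard contraction argument (compare [9]).

**Lemma VI.2 (Perturbed consensus).** Let $u(j,k)$ be $n$-periodic in $j$. Suppose that, for some $0<\rho<1$,
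$$u(E)=F_j\big(u(E^-),u(E^+)\big)+O(\rho^k),\qquad E=(j,k).$$
Assume that either every $F_j$ is the maximum, or $F_j(y,z)=\alpha_jy+(1-\alpha_j)z$ with $n$-periodic $\alpha_j\in[0,1)$ that are not all zero. Then $u(j,k)$ converges exponentially in $k$ to a constant independent of $j$.

*Proof:* See Appendix C. ∎

## VII. Examples

The following values are computed from the formulas above.

*Three identical robots.* Take $\Lambda=1$ and $v_i=1$. The method of [1] has mean period $1$. The optimal meeting period is $3/4$, and it requires drift $\pm1/3$. The idle time of Algorithm III.1 is $1/2$, whereas $2t_\star=2/3$.

*The unbalanced team simulated in [1].* Here $n=8$, the speeds are $0.1,0.2,\dots,0.8$ m/s in some order, $\Lambda=460$ m and $d=2$. Then $V=3.6$ m/s, $H\approx27.18$ s/m and $2t_\star\approx255.6$ s. Since $v_{\min}H>2$, Theorem IV.3 applies.

| Strategy | Drift (m/s) | Mean period (s) |
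|---|---|---|
| Method of [1] | 0 | 340.7 |
| Best bouncing motion with zero drift | 0 | 278.8 |
| Algorithm III.1 (optimal for $d=2$) | 0.0736 | 266.4 |

The excess over $2t_\star$ falls from 33% to about 4%. The idle time of Algorithm III.1 is at most $242$ s, below the value $2t_\star$ that [1] reaches with balanced orientations.

## VIII. Conclusions

When all neighboring pairs must meet, an odd team loses exactly $1/H$ of its total speed, and it can reach this limit only by circulating. If one link is excused from meeting, the cycle can be cut there and the parity obstruction disappears.

Two questions remain open here. For $d>v_{\min}H$, we have an optimal bouncing motion but have not given a distributed method that reaches it. We also do not claim that our idle time is optimal for heterogeneous teams.

## Appendix A: Proofs of Lemmas II.1 and V.1

*Proof of Lemma II.1.* We have $Y_n=\Lambda$ and $\tau_n=-n_{bal}P\in P\mathbb Z$, so the construction closes up around the cycle.

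Robot $i$ goes from boundary $i$ to boundary $i-1$ in time $\beta_iP$, with velocity $-v_i$ if $\beta_i>0$. It returns in time $(1-\beta_i)P$ with velocity $(w+v_i\beta_i)/(1-\beta_i)$, which lies in $[0,v_i]$ by (1). It stays between its boundaries, so the motion is ordered.

Give it orientation $-1$ on the first trip and $+1$ on the second. If $\beta_i=0$, let link $i$ reverse just before link $i-1$, at the same instant. These orderings are consistent because some $\beta_i$ is positive. The number of negative orientations is constant and has time average $\sum\beta_i=n_{bal}$, so the imbalance is $d$. ∎

*Proof of Lemma V.1.* Let $Z=\sum_{i=1}^no_iq_i$. At either event of a link $i<n$, $Z$ jumps by $q_{i+1}-q_i\le0$. At either event of link $n$, it jumps by $q_1-q_n\le-\Lambda$. If the pattern starts at time $t_0$, it follows that
$$Z(t)\le\sum_{i=1}^n\int_{t_0}^t o_i\dot q_i\,ds-2\Lambda K(t)+O(1).$$
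Since the gaps are bounded, $Z(t)=d\,q_1(t)+O(1)$. Dividing by $t$ and using $d=\sum\psi_i$ gives the first inequality in (7).

The identity with the constant $c$ follows from $\langle\dot q_i-w\rangle=0$. Finally,
$$A_i=\langle(o_i-\psi_i)\dot q_i\rangle\le v_i\langle|o_i-\psi_i|\rangle.\tag{12}$$
The values $\pm1$ of $o_i$ occupy the time fractions $(1-\eta_i\pm\psi_i)/2$. Hence $\langle|o_i-\psi_i|\rangle=1-\eta_i-\psi_i^2+\eta_i|\psi_i|$. ∎

## Appendix B: Proof of Proposition V.1

Fix $T'$ with
$$T<T'<2\Lambda/(V-v_{\min}).\tag{13}$$
For each link $i$, select meeting times $s_1<s_2<\cdots$, where $s_{k+1}$ is its first meeting at or after $s_k+1/k$. Then $s_k\to\infty$ and $\limsup(s_{k+1}-s_k)\le T$. Let $M_i=M_{i+n}$ be this set. Its *cells* are the open intervals between consecutive points. We consider only times so late that all cells involved have length at most $T'$.

*Step 1: random meeting times.* For any choice of $X_i\in M_i$ with $X_{i+n}=X_i$, the inequalities $q_{i+1}(X_i)\le q_i(X_i)$ give
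$$\Lambda=\sum_{i=1}^n\big[q_{i+1}(X_i)-q_i(X_{i-1})\big]\le\sum_{i=1}^nv_i\,|X_i-X_{i-1}|.\tag{14}$$

Fix a time $t$ and a uniform random variable $U$ on $(0,1)$. If $t\in M_i$, put $X_i=t$. Otherwise, let $X_i$ be an endpoint of the cell containing $t$, chosen as a nondecreasing function of $U$ with $\mathbb EX_i=t$.

Between any two values of $U$, each $X_i$ increases by an amount in $[0,T']$. Therefore $X_i-X_{i-1}$ takes its values in an interval of length $T'$, and so does $X_i-t$. Both have mean zero. The standard deviation is at most half the range, so
$$\mathbb E|X_i-X_{i-1}|\le T'/2,\qquad \mathbb E|X_i-t|\le T'/2.\tag{15}$$

*Step 2: $M_{i-1}$ and $M_i$ are disjoint.* If $t$ belongs to both, the $i$-th term on the right of (14) vanishes. Taking expectations gives $\Lambda\le(V-v_i)T'/2$, contrary to (13).

*Step 3: a cell of $M_i$ intersects $M_{i-1}$ if and only if it intersects $M_{i+1}$.* Suppose that a cell contains $t\in M_{i+1}$ and no point of $M_{i-1}$. Apply Step 1 at this $t$. Then $X_{i+1}=t$, while $X_{i-1}$ lies outside the cell. Redefine $X_i$ as the endpoint of the cell that lies between them. Now
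$$|X_i-X_{i-1}|+|X_{i+1}-X_i|=|X_{i-1}-t|.$$
By (15), the terms of robots $i$ and $i+1$ on the right of (14) have total expectation at most $\max\{v_i,v_{i+1}\}T'/2$. The other terms are unchanged. Thus $\Lambda\le(V-\min\{v_i,v_{i+1}\})T'/2$, again contrary to (13). The converse is symmetric.

*Step 4: the pattern.* Call a cell of $M_i$ *separating* if it intersects $M_{i-1}$ and $M_{i+1}$. There are infinitely many such cells. Removing them leaves compact intervals, possibly single points, with endpoints in $M_i$. These are the *blocks* of link $i$.

By Steps 2 and 3, a block of link $i$ contains no point of $M_{i\pm1}$. It therefore lies in one cell of each of these sets, and those cells are separating. So blocks of adjacent links are disjoint. Between two consecutive blocks of a link lies a point, and hence a block, of each adjacent link. Consequently, blocks of adjacent links alternate.

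Set $o_i=0$ during the blocks of links $i-1$ and $i$. Set $o_i=+1$ after a block of link $i-1$, and $o_i=-1$ after a block of link $i$. By alternation, this is an orientation pattern in which each link is engaged during its blocks.

Up to time $t$, each link has $K(t)+O(1)$ separating cells, and their lengths have limit superior at most $T$. Each link is therefore engaged for a time fraction at least $1-T\kappa$. The two links of robot $i$ are never engaged together, so $\eta_i\ge2(1-T\kappa)$. ∎

## Appendix C: Proofs of Lemmas VI.1 and VI.2

*Proof of Lemma VI.1.* Within one round, robot $j$ uses link $j$ before link $j-1$ if $a_j=1$, and after it otherwise. These precedences orient the edges of an $n$-cycle. The orientation is acyclic because the $a_j$ are not all equal. All trips take finite time, so by induction every reversal occurs.

Rule (6) is a convex combination, so the stored points remain ordered. The position $x(E)$ is chosen at $(j,k-1)$ from the stored values $x_{j-1}$ and $x_{j+1}$. These cannot change before $E^-$ and $E^+$, respectively, so they equal $x(E^-)$ and $x(E^+)$. This proves the inequalities and (10). Equation (9) restates (5), and (11) says that $E$ occurs when the later robot arrives. ∎

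*Proof of Lemma VI.2.* Let $u^k\in\mathbb R^n$ collect the values in round $k$. Evaluating the unperturbed recursion in the acyclic order above defines a map $\Phi$ from one round to the next. This map is nonexpansive in the maximum norm, and the entries of $\Phi u$ lie in $[\min u,\max u]$. Also, $u^{k+1}=\Phi u^k+O(\rho^k)$.

Write $\operatorname{osc}u=\max u-\min u$. We claim that
$$\operatorname{osc}\Phi^{n+1}u\le(1-\gamma)\operatorname{osc}u\tag{16}$$
for some $\gamma>0$.

Fix a link $j_0$. From any event $(j,n+1)$, at most $n-1$ steps $E\to E^+$ lead to link $j_0$ modulo $n$, in a round at least $2$. Repeating the loop $E\to E^-\to(E^-)^+$ then leads to $(j_0,1)$.

In the maximum case, choose $j_0$ with the largest value in round $1$. These paths show that all values in round $n+1$ equal it.

In the linear case, choose $j_0$ with $\alpha_{j_0}>0$. Every step of these paths has positive weight. Hence, for a fixed $\gamma>0$, each value in round $n+1$ equals $\gamma\,(\Phi u)_{j_0}$ plus $1-\gamma$ times a number in $[\min u,\max u]$. This proves (16).

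It follows that $\operatorname{osc}u^{k+n+1}\le(1-\gamma)\operatorname{osc}u^k+O(\rho^k)$, so the oscillation decays exponentially. Since $\|u^{k+1}-u^k\|_\infty\le\operatorname{osc}u^k+O(\rho^k)$, the vectors converge exponentially to a constant vector. ∎

## Appendix D: Proofs of Theorems IV.1–IV.4

*Proof of Theorem IV.1.* By Lemma II.1 and (4), with $d=0$ or $d=1$, a rotating partition has $T\le T_{\rm opt}$.

A motion with $T\ge2\Lambda/(V-v_{\min})$ satisfies both lower bounds strictly. For any other motion, fix the pattern of Proposition V.1. Note that (8) implies $T\kappa\ge1/2$, so $\kappa>0$.

(i) Use (7), then $1-|\psi|\ge(1-\psi^2)/2$, then (8), and finally the Cauchy–Schwarz inequality $d^2\le H\sum v_i\psi_i^2$:
$$\begin{aligned}2\Lambda\kappa\le\sum A_i&\le\sum v_i\big[1-\psi_i^2-\eta_i(1-|\psi_i|)\big]\\&\le\sum v_i(1-\psi_i^2)(1-\eta_i/2)\\&\le T\kappa\sum v_i(1-\psi_i^2)\le T\kappa\,(V-d^2/H).\end{aligned}\tag{17}$$
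Divide by $\kappa$. For odd $n$ we have $d^2\ge1$, which proves (i).

(ii) If $T=T_{\rm opt}$, then $d=0$ for even $n$, $d=\pm1$ for odd $n$, and equality holds throughout (17). Equality in Cauchy–Schwarz gives $v_i\psi_i=d/H$, so $|\psi_i|<1$. Equality between the first and second lines then gives $\eta_i=0$.

Equality in (12) now forces $\langle\dot q_i\mathbf 1_{\{o_i=c\}}\rangle=c\,v_i\langle\mathbf 1_{\{o_i=c\}}\rangle$ for $c=\pm1$. Hence $w=v_i\psi_i=d/H$. This value is the same for every subsequence, so the drift exists.

(iii) Let $w=0$. In Lemma V.1 take $c=1/2$ if $\psi_i\ge0$, and $c=-1/2$ otherwise. Then
$$A_i\le v_i\langle|o_i-c|\rangle=v_i\big(1-\eta_i/2-|\psi_i|/2\big).$$
Since $\sum|\psi_i|\ge1$, (7) and (8) yield
$$2\Lambda\kappa\le V\min\{1,T\kappa\}-\tfrac12v_{\min}\le T\kappa\,\big(V-\tfrac12v_{\min}\big).$$

For sharpness, take equal speeds $v$, $Q=2\Lambda/((n-1)v)$, $\varepsilon=Q/(2n)$ and
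$$q_i(t)=\frac{i\Lambda}{n}+v\operatorname{dist}\big(t-i(Q/2+\varepsilon),\,Q\mathbb Z\big).$$
For odd $n$ we have $n(Q/2+\varepsilon)\in Q\mathbb Z$, so this is a motion, and its drift is zero. Since $\Lambda/n=v(Q/2-\varepsilon)$, link $i$ meets whenever $t-i(Q/2+\varepsilon)$ lies in $[Q/2,\,Q/2+\varepsilon]$ modulo $Q$. Thus
$$T\le Q-\varepsilon=2\Lambda\Big/\Big(V-\frac{n}{2n-1}\,v\Big),$$
and $n/(2n-1)\to1/2$. ∎

*Proof of Theorem IV.2.* Lemma II.1 shows that both values are attained. For (ii), take $w=0$, with $\beta_i=1/2$ for the $n-d$ fastest robots and $\beta_i=0$ for the others.

For the lower bounds, choose a subsequence with $\kappa=\limsup K(t)/t=1/\overline T$. Here $\eta_i=0$, so (7) and Cauchy–Schwarz give $2\Lambda\kappa\le V-d^2/H$. This proves (i) when $d\le v_{\min}H$.

For the remaining cases, put $b_i=(1-\psi_i)/2$, so that $\sum b_i=n_{bal}$. Taking $c=\pm1$ in Lemma V.1 gives
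$$\Lambda\kappa\le\sum m_i,\qquad m_i=\min\{(v_i+w)b_i,\ (v_i-w)(1-b_i)\}.$$
If $w=0$, the numbers $m_i/v_i$ are at most $1/2$ and add up to at most $(n-d)/2$. Hence $\sum m_i\le(V-V_d)/2$, which proves (ii).

Now let $d>v_{\min}H$, so that $w_d=v_{\min}$. Let $\beta$ be the fastest-first maximizer in (3), and let $\lambda$ be the least speed of a robot with $\beta_i>0$. With $z_+=\max\{z,0\}$, we have
$$m_i\le(\lambda+w)b_i+\tfrac12(v_i-\lambda)_+(1-w/v_i).$$
This is immediate if $v_i\le\lambda$. If $v_i>\lambda$, then $m_i-(\lambda+w)b_i$, as a function of $b_i$, equals $(v_i-\lambda)b_i$ up to $b_i=(1-w/v_i)/2$ and decreases afterwards. Summing over $i$,
$$\Lambda\kappa\le(\lambda+w)\,n_{bal}+\tfrac12\sum_{v_i>\lambda}(v_i-\lambda)(1-w/v_i).$$

For $v_i>\lambda$ we have $\beta_i=(1-v_{\min}/v_i)/2$. The coefficient of $w$ on the right is therefore
$$n_{bal}-\tfrac12\sum_{v_i>\lambda}(1-\lambda/v_i)\ \ge\ n_{bal}-\sum_{v_i>\lambda}\beta_i\ \ge\ 0 .$$
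So we may replace $w$ by $v_{\min}$. Since $\beta_i=0$ for $v_i<\lambda$, the right side becomes $\sum(v_i+v_{\min})\beta_i=\Lambda/T_d$. ∎

*Proof of Theorem IV.3.* Put $w=d/H$, $\beta_i=(1-w/v_i)/2$ and $P=T_d$. Let $c_0=0$ and $c_j-c_{j-1}=1-a_j$. Label the reversals of the rotating partition by
$$t^\star(j,k)=\tau_j+(k+c_j)P,\qquad x^\star(j,k)=Y_j+w\,t^\star(j,k).$$
Since $c_{j+n}=c_j+n_{bal}$, both $t-t^\star$ and $x-x^\star$ are $n$-periodic in $j$. From (2),
$$\begin{aligned}x^\star(E)-x^\star(E^-)&=(v_j+w)P/2=v_j\,[t^\star(E)-t^\star(E^-)],\\ x^\star(E^+)-x^\star(E)&=(v_{j+1}-w)P/2=v_{j+1}[t^\star(E)-t^\star(E^+)].\end{aligned}\tag{18}$$
We apply Lemma VI.2 three times.

*Estimates.* By (9), $\omega(j,k)$ converges exponentially to a constant. Each update (5) preserves $\sum\omega_i/v_i$, which initially equals $d$. The limit is therefore $d/H=w$. Since $|w|\le v_{\min}$, we have $|\hat\omega-w|\le|\omega-w|$, so $\hat\omega$ also converges exponentially to $w$.

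*Positions.* By (18), $x^\star$ satisfies (10) with $\hat\omega=w$. Since $0\le x(E^+)-x(E^-)\le\Lambda$, the difference $x-x^\star$ satisfies the linear recursion with
$$\alpha_j=\frac{v_{j+1}-w}{v_j+v_{j+1}}\in[0,1),$$
up to an exponentially small error. If all $\alpha_j$ vanished, all speeds would equal $w$, giving $d=wH=n$, which is excluded. So $x-x^\star$ converges exponentially to a constant.

*Times.* By (11), (18) and the previous step, $t-t^\star$ satisfies the maximum recursion up to an exponentially small error. It too converges exponentially to a constant.

Thus $t(j,k+1)-t(j,k)\to T_d$. By (18), the time between successive reversals of a robot has the same limit as the corresponding travel time, so the waits vanish. For $d\le1$, we obtain $T\le T_d=T_{\rm opt}$, and equality follows from Theorem IV.1. ∎

*Proof of Theorem IV.4.* (i) Suppose that a point lies outside all zones during a late interval $[s,s']$. Lift it to $z\in\mathbb R$, and take the largest $j$ with $p_j(s)<z$. By continuity, $p_j+r_j<z<p_{j+1}-r_{j+1}$ throughout $[s,s']$. The interval therefore lies between consecutive reversals $E,E'$ of link $j$, and
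$$x(E')-v_j\,[t(E')-s']\le q_j(s')<q_{j+1}(s)\le x(E)+v_{j+1}[s-t(E)].$$
It follows that
$$s'-s<t(E')-t(E)-\frac{x(E')-x(E)}{v_{\max}}.$$
By Theorem IV.3, the right side tends to
$$T_d\Big(1-\frac d{Hv_{\max}}\Big)=2t_\star\,\frac{1-d/(Hv_{\max})}{1-d^2/(HV)}.$$
This is less than $2t_\star$ when $0<d\,v_{\max}<V$.

(ii) We adapt to the cycle the argument of [4] for non-crossing agents on a segment. Let $G'>G$, and let $t$ be large. On the window $[t-G'/2,\,t+G'/2]$ we must have $\min q_{i+1}\le\max q_i$. Otherwise, since the motion is ordered, some point would stay outside all zones throughout the window. Hence some $s$ with $|s-t|\le G'/2$ satisfies
$$q_{i+1}(t)\le q_i(s)+v_{i+1}G'/2 .$$

Apply this $mn$ times, starting from $q_{mn+1}$ at time $t=mnG'$. We obtain
$$q_1(t)+m\Lambda\le q_1(s)+mVG'/2,\qquad|s-t|\le mnG'/2 .$$
Since the drift is $w$, we have $q_1(s)-q_1(t)\le|w|\,mnG'/2+o(m)$. Letting $m\to\infty$ gives $2\Lambda\le(V+n|w|)G'$. ∎
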